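\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\title{Axiomatic classification of methods for constrained multi-criteria problem of rating alternatives through pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which methods can be used to rate alternatives from pairwise comparisons under several criteria when the ratings must obey constraints. A method is any rule that selects a feasible vector of ratings, and it is not assumed to be continuous or to optimize anything. We call it coherent if it has natural symmetry and monotonicity properties, keeps its solution when constraints that agree with this solution are added, and ignores judgments that the constraints override. For every fixed number $n\geq4$ of alternatives and any number of criteria, we prove that a coherent method is independent of the base of the comparison scale and responds to a single judgment if and only if it is a weighted $\ell_p$ approximation in logarithmic scale with $1<p\leq\infty$. The case $p=2$ extends the method of weighted geometric means, and the case $p=\infty$ is a lexicographic refinement of the $\log$-Chebyshev approximation used in tropical optimization. With no assumption on the scale, the strictly monotone coherent methods are exactly those that minimize a sum of even, continuously differentiable, strictly convex losses. We apply the results to the choice of a solution in the constrained bi-criteria problem.
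\end{abstract}

\section{Introduction}

The subject of this paper is the choice of a method for deriving ratings of alternatives from their pairwise comparisons. Many methods are in use, and they can order the same alternatives differently \cite{Choo2004}. The best known are the principal eigenvector method of the Analytic Hierarchy Process \cite{Saaty1977} and the method of Weighted Geometric Means (WGM) \cite{Crawford1985,Barzilai1997}, which is least squares approximation in logarithmic scale. Tropical algebra supplies a third one, the $\log$-Chebyshev approximation \cite{Elsner2004,Krivulin2020}.

In \cite{Krivulin2021}, N.~Krivulin considered comparisons under two criteria together with constraints on the ratios of ratings. The constraints express prior knowledge, such as a partial order or the outcome of an earlier stage of evaluation, that takes precedence over the comparisons. He found all Pareto-optimal solutions for the $\log$-Chebyshev errors. His later work treats more criteria under max-ordering and lexicographic principles \cite{Krivulin2022}, and handles nonunique solutions by choosing those that best and worst differentiate the alternatives \cite{Krivulin2026}. In these studies, the measure of error is chosen in advance. One may ask why the ratings should minimize an error at all, which errors are admissible, and which of many optimal vectors should be taken.

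Such questions are usually answered by axioms. The geometric mean method is characterized in \cite{Fichtner1984,Barzilai1987,Barzilai1997,Csato2019}, the eigenvector method in \cite{Fichtner1986}, a distance between comparison matrices in \cite{Cook1988}, and the aggregation of judgments in \cite{Aczel1983}. These results concern problems without constraints. To our knowledge, no classification of methods is available for the constrained problem, even under one criterion.

We show that the constraints are what makes a classification possible. Their role in \cite{Krivulin2021} suggests two requirements: a constraint that the solution already satisfies should change nothing, and a judgment on a ratio fixed by the constraints should have no influence. We add symmetry and monotonicity, and call the resulting methods coherent. The main result, Theorem~\ref{T-main}, states that the coherent methods that are power invariant and respond to a single judgment are exactly the weighted $\log$-$\ell_p$ approximations with $1<p\leq\infty$. The objective function, the weights of the criteria, and the rule that breaks ties for $p=\infty$ are all consequences of the axioms. Theorem~\ref{T-strict} drops power invariance and describes all strictly monotone coherent methods.

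The closest earlier result is that of I.~Csisz\'ar \cite{Csiszar1991}, who derived the minimization of a sum from consistency, locality and continuity for rules that select a vector subject to arbitrary linear equations. Our two requirements are analogues of his consistency and locality, and the first goes back to \cite{Nash1950}. Related derivations are known in bargaining and fair division \cite{Lensberg1987,Young1987}. These results do not apply here, because the constraints act on the ratings, which have only $n-1$ degrees of freedom, and one cannot trade two errors against each other while holding the others fixed. Moreover, the Chebyshev method is not defined by a sum of losses.

Instead, we study problems in which the constraints leave one free ratio between two groups of alternatives. The solutions of these problems must agree in sign like the net flows of a network. This forces an associative law, which we solve by the argument of F.~Bohnenblust \cite{Bohnenblust1940}. For $p=\infty$, the conditions that emerge are a constrained form of max-balancing \cite{Schneider1991,Rothblum1992}.

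Section~\ref{S-problem} describes the problem and the axioms, and Section~\ref{S-prelim} collects preliminary results. The classification is proved in Section~\ref{S-class} and applied to the bi-criteria problem in Section~\ref{S-appl}. Section~\ref{S-concl} concludes.

\section{Constrained Multi-Criteria Decision Problem}
\label{S-problem}

The numbers $n\geq4$ of alternatives and $m\geq1$ of criteria are fixed throughout.

\subsection{Pairwise Comparisons and Approximation Methods}

The judgments under criterion $k$ form a positive matrix $\bm{A}_k=(a_{ij}^{(k)})$ with $a_{ji}^{(k)}=1/a_{ij}^{(k)}$. As in \cite{Krivulin2021}, a non-negative matrix $\bm{C}=(c_{ij})$ imposes on the positive vector of ratings $\bm{x}=(x_i)$ the constraints
\begin{equation}
\max_{1\leq j\leq n}c_{ij}x_j\leq x_i,
\qquad i=1,\ldots,n.
\label{I-C}
\end{equation}
We assume that positive solutions of \eqref{I-C} exist, and call their set the feasible set. Note that a pair of constraints can impose an equality $x_i=cx_j$.

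A \emph{method} is a map that assigns to any matrices $\bm{A}_1,\ldots,\bm{A}_m$ and any feasible set one feasible vector, determined up to a positive factor and called the solution.

Let $\varphi_1,\ldots,\varphi_m$ be even, strictly convex and continuously differentiable functions on $\mathbb{R}$. The \emph{additive method} with these losses minimizes over the feasible set the sum
\begin{equation}
\sum_{k=1}^{m}\sum_{i<j}\varphi_k\left(\log\frac{a_{ij}^{(k)}x_j}{x_i}\right).
\label{E-sum}
\end{equation}
For positive weights $w_k$ and $1<p<\infty$, the losses $\varphi_k(t)=|w_kt|^p$ define the \emph{weighted $\log$-$\ell_p$ method}. For $p=2$ and no constraints, this is the WGM method.

To define the \emph{weighted $\log$-$\ell_\infty$ method}, arrange the numbers
\begin{equation}
w_k\left|\log\frac{a_{ij}^{(k)}x_j}{x_i}\right|,
\qquad i<j,\quad k=1,\ldots,m,
\label{E-list}
\end{equation}
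in nonincreasing order, and minimize this list lexicographically over the feasible set. This is strict Chebyshev approximation in the sense of \cite{Rice1962}.

\subsection{Requirements on Methods}

A method is \emph{coherent} if it satisfies the following five conditions. Whenever a judgment changes, its reciprocal changes accordingly.
\begin{description}
\item[(A1) Invariance.]
Renumbering the alternatives renumbers the ratings. If all $a_{ij}^{(k)}$ and $c_{ij}$ are multiplied by $d_i/d_j$, where $d_1,\ldots,d_n>0$, then each $x_i$ is multiplied by $d_i$.
\item[(A2) Confirmation.]
Adding constraints that the solution satisfies does not change the solution.
\item[(A3) Override.]
If $x_i/x_j$ is the same for all feasible vectors, then the solution does not depend on the judgments $a_{ij}^{(k)}$.
\item[(A4) Monotonicity.]
Increasing one judgment $a_{ij}^{(k)}$ does not decrease the ratio $x_i/x_j$ in the solution.
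\item[(A5) Interchange.]
If $x_i=x_j$ for all feasible vectors, then swapping alternatives $i$ and $j$ in one matrix $\bm{A}_k$ does not change the solution.
\end{description}

The second part of (A1) says that the amounts in which the alternatives are compared do not matter. Condition (A5) says that alternatives known to be equal can stand in for each other under each criterion separately. For $m=1$, it follows from (A1).

We also use three further properties.
\begin{description}
\item[Power invariance.]
Raising all $a_{ij}^{(k)}$ and $c_{ij}$ to a power $t>0$ raises the ratings to the power $t$.
\item[Responsiveness.]
If there are no constraints, and all judgments are ties except for one $a_{ij}^{(k)}>1$ and its reciprocal, then $x_i>x_l>x_j$ for all $l\ne i,j$.
\item[Strict monotonicity.]
If the feasible set is defined by equalities only, and they do not fix $x_i/x_j$, then this ratio strictly increases with each $a_{ij}^{(k)}$.
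\end{description}

\section{Preliminary Definitions and Results}
\label{S-prelim}

\subsection{Logarithmic Form}

Put $y_i=\log x_i$, and collect the judgments on the pair $(i,j)$ in the \emph{label} $\bm{r}_{ij}\in\mathbb{R}^m$ with coordinates $r_{ij}^{(k)}=\log a_{ij}^{(k)}$. The labels form a skew-symmetric array $R=(\bm{r}_{ij})_{i\ne j}$. When we set or change a label, the opposite label follows, unless stated otherwise. A real number $a$ used as a label stands for $(a,\ldots,a)$ and is called a \emph{scalar}. The unit vectors of $\mathbb{R}^m$ are $\bm{e}_k$. Products of vectors and inequalities between vectors or lists, including strict ones, are understood coordinate-wise.

The feasible set becomes a polyhedron $P$ given by inequalities $y_i-y_j\geq\log c_{ij}$. The solution, defined up to an additive constant, is denoted $f(R,P)$. The array $R^{\bm{y}}$ of residuals has the labels $\bm{r}_{ij}-y_i+y_j$, and (A1) gives
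\begin{equation}
f(R^{\bm{y}},P-\bm{y})=f(R,P)-\bm{y}.
\label{E-cov}
\end{equation}

A \emph{cut} is a nonempty proper subset $S$ of $N=\{1,\ldots,n\}$, with complement $\bar{S}$ and indicator vector $\bm{\chi}_S$. The labels $\bm{r}_{ij}$ with $i\in S$ and $j\in\bar{S}$ form the list $R[S]$. For $\bm{w}\in\mathbb{R}^m$, we write $\bm{w}R[S]$ for the list of all corresponding numbers $w_kr_{ij}^{(k)}$. The cut is \emph{free} at $\bm{y}\in P$ if $\bm{y}+\varepsilon\bm{\chi}_S\in P$ for some $\varepsilon>0$.

For a finite list $\rho$ of real numbers with positive and negative parts $\rho^{+}$ and $\rho^{-}$, put
\begin{equation*}
\Delta_q(\rho)=\|\rho^{+}\|_q-\|\rho^{-}\|_q,
\qquad 0<q\leq\infty.
\end{equation*}
This function is odd, continuous and nondecreasing. For $q<\infty$, it has the sign of the sum of $t^{\langle q\rangle}=|t|^q\sgn t$ over the entries $t$ of $\rho$.

\subsection{Properties of Approximation Methods}

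\begin{lemma}
\label{L-suff}
The additive methods and the weighted $\log$-$\ell_\infty$ methods are well defined and coherent. The additive methods are strictly monotone. The weighted $\log$-$\ell_p$ methods, $1<p\leq\infty$, are power invariant and responsive.
\end{lemma}

\begin{proof}
Modulo constants, \eqref{E-sum} is a strictly convex and coercive function of $\bm{y}$, and so has a unique minimizer on $P$. A lexicographic minimizer exists by successive minimization on compact sets. Entries common to two lists can be deleted without affecting their lexicographic comparison. Given two different minimizers, delete the residuals on which they agree. The largest remaining entry of \eqref{E-list} is then the same for both and is smaller at their midpoint, which is impossible.

Conditions (A1), (A2), (A5) and, where claimed, power invariance follow from uniqueness. Under the premise of (A3), the errors on the pair $(i,j)$ are common to all feasible vectors, which gives (A3).

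To verify (A4), let $r_{ij}^{(k)}$ increase from $a$ to $a'$, and let the solution change from $\bm{y}$ to $\bm{y}'$, with $t'=y'_i-y'_j<t=y_i-y_j$. Each solution is strictly better than the other in its own problem. For an additive method, the sum of these two inequalities is
\begin{equation*}
\varphi_k(a-t)+\varphi_k(a'-t')<\varphi_k(a-t')+\varphi_k(a'-t).
\end{equation*}
This contradicts convexity, since the arguments on the right lie between those on the left and have the same sum. For $p=\infty$, the two strict lexicographic inequalities imply strict inequalities between the sums of sufficiently high powers, and the same contradiction follows.

Suppose that the method is additive, $P$ is an affine subspace on which $y_i-y_j$ is not constant, and $t'=t$. Then $\bm{y}'=\bm{y}$ by uniqueness. The first-order conditions along a direction that changes $y_i-y_j$ yield $\varphi'_k(a-t)=\varphi'_k(a'-t)$, which is false. Thus the method is strictly monotone.

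Finally, let $\bm{r}_{12}=a\bm{e}_k$ with $a>0$, with ties elsewhere and no constraints. By symmetry and uniqueness, the $\log$-$\ell_p$ solution has the form $(t,-t,0,\ldots,0)$. Its weighted errors are $w_k|a-2t|$ and multiples of $|t|$. Any $t<0$ is worse than $t=0$, and a small $t>0$ is better because $p>1$. This proves responsiveness.
\end{proof}

\begin{lemma}
\label{L-opt}
Let $\bm{y}\in P$. Then, the following statements hold.
\begin{enumerate}
\item
If $\sum_{i\in S,j\in\bar{S}}\sum_{k}\varphi'_k(r_{ij}^{(k)}-y_i+y_j)\leq0$ for every cut $S$ free at $\bm{y}$, then $\bm{y}$ is the solution by the additive method.
\item
If $\Delta_\infty(\bm{w}R^{\bm{y}}[S])\leq0$ for every cut $S$ free at $\bm{y}$, then $\bm{y}$ is the solution by the $\log$-$\ell_\infty$ method with the weights $\bm{w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm{y}+\bm{d}\in P$, where $\bm{d}$ is not constant. If a constraint $y_i-y_j\geq\log c_{ij}$ is tight, then $d_i\geq d_j$. Hence every cut of the form $\{l:d_l\geq t\}$ is free.

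Up to a constant, $\bm{d}$ is a positive combination of the indicators of these cuts. The sum in the first statement is minus the derivative of \eqref{E-sum} along $\bm{\chi}_S$. The derivative along $\bm{d}$ is therefore non-negative, and the statement follows by convexity.

For the second statement, consider the triples $(i,j,k)$ with $d_i>d_j$. Their residuals strictly decrease on passing to $\bm{y}+\bm{d}$, whereas the residuals with $d_i=d_j$ do not change. Let $M$ be the largest modulus of a weighted residual at $\bm{y}$ over these triples. One of them equals $-M$. Indeed, if the triple $(i,j,k)$ gives $M>0$, then the assumption for $S=\{l:d_l\geq d_i\}$ provides a triple that gives $-M$. At $\bm{y}+\bm{d}$, the largest modulus over these triples thus exceeds $M$, and $\bm{y}$ is strictly better.
\end{proof}

\subsection{Cut Functions of Coherent Methods}

Let $f$ be a coherent method. For a cut $S$, let $P_S$ consist of the vectors that are constant on $S$ and on $\bar{S}$. Define the \emph{cut function} $\theta_S$ by
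\begin{equation*}
f(R,P_S)=\theta_S(R)\bm{\chi}_S.
\end{equation*}

\begin{lemma}
\label{L-cut}
The cut functions have the following properties.
\begin{enumerate}
\item
We have $\theta_{\bar{S}}=-\theta_S$ and $\theta_S(0)=0$. The value $\theta_S(R)$ is a continuous nondecreasing function of $R[S]$ alone. Adding a scalar $t$ to all labels in $R[S]$ adds $t$ to this value.
\item
There is one symmetric function $\mu$ of $n-1$ labels such that $\theta_{\{i\}}(R)=\mu((\bm{r}_{ij})_{j\ne i})$ for all $i$. It does not change when two labels exchange their $k$th coordinates.
\item
If $\bm{y}=f(R,P)$ and $S$ is free at $\bm{y}$, then $\theta_S(R^{\bm{y}})\leq0$.
\item
For any array $R$ and any partition of $N$ into at least two blocks $S$,
\begin{equation}
\min_S\theta_S(R)\leq0\leq\max_S\theta_S(R).
\label{I-sign}
\end{equation}
If $f$ is strictly monotone, then either both inequalities are strict or both are equalities.
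\end{enumerate}
\end{lemma}

\begin{proof}
The equality $\theta_{\bar{S}}=-\theta_S$ holds by definition. By (A1), the unconstrained solution for $R=0$ is constant, and (A2) gives $\theta_S(0)=0$. Dependence on $R[S]$, monotonicity and the shift property follow from (A3), (A4) and \eqref{E-cov}. The last two make $\theta_S$ Lipschitz in the maximum norm. The second statement follows from (A1) and (A5).

In the third statement, we may take $\bm{y}=\bm{0}$ by \eqref{E-cov}. The vectors $t\bm{\chi}_S$ with $0\leq t\leq\varepsilon$, together with their shifts by constants, form a feasible set $Q\subset P\cap P_S$. By (A2), $f(R,Q)=\bm{0}$. Suppose that $\theta_S(R)>0$. Subtract a non-negative scalar from the labels in $R[S]$ to obtain an array $R'$ with $0<\theta_S(R')\leq\varepsilon$. By (A2), $f(R',Q)=\theta_S(R')\bm{\chi}_S$. Restoring the judgments one at a time cannot decrease the coefficient of $\bm{\chi}_S$ by (A4), which contradicts $f(R,Q)=\bm{0}$.

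For the last statement, let $\bm{y}$ be the solution among the vectors that are constant on each block. By (A2) and \eqref{E-cov}, $\theta_S(R^{\bm{y}})=0$ for every block. For a block on which $\bm{y}$ is least, we have $R[S]\leq R^{\bm{y}}[S]$, and so $\theta_S(R)\leq0$. A block on which $\bm{y}$ is greatest gives the other inequality. If $\bm{y}$ is constant, all $\theta_S(R)$ vanish. Otherwise, strict monotonicity makes both inequalities strict.
\end{proof}

A list of at most $n-1$ labels is called a \emph{row}. Missing arguments of $\mu$ are zero labels, so that $\mu(a,b)=\mu(a,b,0,\ldots,0)$. We call a row positive, negative or balanced if its value of $\mu$ is positive, negative or zero.

\subsection{Two Auxiliary Facts}

\begin{lemma}
\label{L-path}
Let $\rho_1,\ldots,\rho_s$ be lists of real numbers with $\Delta_q(\rho_1,\ldots,\rho_s)>0$. After a suitable reordering of the lists, there are numbers $t_0,\ldots,t_s$ with $t_0=t_s=0$ such that $\Delta_q(\rho_i,t_{i-1},-t_i)>0$ for all $i=1,\ldots,s$.
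\end{lemma}

\begin{proof}
For $q<\infty$, let $F_i$ be the sum of $t^{\langle q\rangle}$ over $\rho_i$, and $\bar{F}>0$ be the mean of the $F_i$. Take $t_i^{\langle q\rangle}=F_1+\cdots+F_i-i\bar{F}$. For $q=\infty$, let $\rho_1$ contain the largest entry $M$. Take $M>t_1>\cdots>t_{s-1}>0$, with all these numbers above the moduli of the negative entries.
\end{proof}

The next statement is a special case of the H\"older-type theorem for ordered local semigroups in \cite[Section~2.2, Theorem~4]{Krantz1971}. It is needed only for Theorem~\ref{T-strict}.

\begin{lemma}
\label{L-Holder}
Let $*$ be a commutative partial operation on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item
If $a*b$ is defined, then $a*b>a$, and for all $a'\leq a$ and $b'\leq b$ the value $a'*b'$ is defined and does not exceed $a*b$.
\item
If $(a*b)*c$ is defined, then $a*(b*c)$ is defined and equal to it.
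\item
If $a<c$, then $a*b=c$ for some $b$.
\item
No sequence $a,\ a*a,\ a*a*a,\ldots$ is both infinite and bounded.
\end{enumerate}
Then, there is a strictly increasing positive function $\psi$ such that $\psi(a*b)=\psi(a)+\psi(b)$ whenever $a*b$ is defined.
\end{lemma}

\section{Classification of Coherent Methods}
\label{S-class}

\subsection{Power Invariant Methods}

We now state and prove the main result.

\begin{theorem}
\label{T-main}
Let $n\geq4$ and $m\geq1$. A method is coherent, power invariant and responsive if and only if it is the weighted $\log$-$\ell_p$ method for some $p\in(1,\infty]$ and positive weights $w_1,\ldots,w_m$. The method determines $p$ uniquely, and the weights up to a common factor.
\end{theorem}

\begin{proof}
Sufficiency is part of Lemma~\ref{L-suff}. Let $f$ have the three properties. By power invariance, its cut functions are positively homogeneous.

Consider the unconstrained problem with $\bm{r}_{12}=\bm{e}_k$ and ties elsewhere. Its solution $\bm{y}$ has $\delta=y_1-\max_{l\ne1}y_l>0$. By Lemma~\ref{L-cut}, $0=\theta_{\{1\}}(R^{\bm{y}})\leq\mu(\bm{e}_k)-\delta$. A similar argument for alternative $2$ completes the inequalities
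\begin{equation}
\mu(\bm{e}_k)>0>\mu(-\bm{e}_k).
\label{I-resp}
\end{equation}

The method $-f(-R,-P)$ also has the three properties, and its row function is $-\mu(-\rho)$. Applying a statement to this method gives what we call the dual statement.

\medskip\noindent\emph{Step 1: small arrays.}
Consider an array of order $\nu\in\{3,4\}$ that is skew-symmetric except that $\bm{r}_{12}+\bm{r}_{21}<0$. We claim that \emph{rows $1$ and $2$ cannot both have $\mu\geq0$ while all other rows are positive}.

Suppose otherwise, and extend the array by zeros to order $n$. Replace $\bm{r}_{12}$ and $\bm{r}_{21}$ by $\pm(\bm{r}_{12}-\bm{r}_{21})/2$, which strictly increases both and restores skew-symmetry. By \eqref{I-resp} and continuity, $\mu(K,-1,-1)=K\mu(1,-1/K,-1/K)>0$ for some large $K$. Add a small $\varepsilon>0$ to $\bm{r}_{1j}$ and $\bm{r}_{2j}$ for all $j\geq3$, and set $\bm{r}_{l3}=K\varepsilon$ for all $l>\nu$.

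Rows $1$ and $2$ are now positive, since all their coordinates have strictly increased. Rows $3,\ldots,\nu$ stay positive by continuity. Every other row equals $\varepsilon(-1,-1,K)$ and is positive. This contradicts \eqref{I-sign} for the partition into singletons.

As a consequence, \emph{if all rows but one of a skew-symmetric array of order $3$ or $4$ are positive, then the remaining row is negative}. To see this, number the remaining row first, slightly decrease $\bm{r}_{21}$ alone, and apply the claim.

\medskip\noindent\emph{Step 2: two scalars.}
We prove that
\begin{equation}
\sgn\mu(a,b)=\sgn(a+b).
\label{E-two}
\end{equation}
For $ab\geq0$, this follows from \eqref{I-resp}. The nonincreasing function $c\mapsto\mu(1,-c)$ is positive near $0$ and negative for large $c$. Its zeros form an interval $[\alpha,\beta]$ with $0<\alpha\leq\beta<\infty$, and it remains to show that $\alpha=\beta=1$.

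For $0<t<\beta$, take the array of order $3$ with
\begin{equation*}
\bm{r}_{12}=-\beta,\qquad
\bm{r}_{21}=t,\qquad
\bm{r}_{13}=1,\qquad
\bm{r}_{23}=-\beta t.
\end{equation*}
Rows $1$ and $2$ are balanced. By Step~1, the third row $(-1,\beta t)$ is not positive, which means that $\alpha\beta t\leq1$. Hence $\alpha\beta^2\leq1$. The dual method has the interval $[1/\beta,1/\alpha]$, which gives $\alpha^2\beta\geq1$. Therefore $\beta\leq\alpha$, and $\alpha=\beta=1$.

\medskip\noindent\emph{Step 3: short rows.}
Call a row \emph{short} if it consists of one label followed by one or two scalars. For short rows of the same length, we prove that
\begin{gather}
\rho<\rho',\quad\mu(\rho)\geq0\quad\Longrightarrow\quad\mu(\rho')>0,
\label{I-short}
\\
\sgn\mu(-\rho)=-\sgn\mu(\rho).
\label{E-odd}
\end{gather}
Note that \eqref{I-short} does not follow from the shift property, since the omitted zero labels do not increase.

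Let $\rho=(\bm{u},a,b)<\rho'=(\bm{u}',a',b')$. Take the array of order $4$ with first row $\rho$, second row $-\rho'$, and $\bm{r}_{34}=0$. Its other rows $(-a,a')$ and $(-b,b')$ are positive by \eqref{E-two}. For rows of length two, omit alternative $4$. Step~1 and duality give
\begin{equation*}
\mu(\rho)\geq0\ \Longrightarrow\ \mu(-\rho')<0,
\qquad
\mu(\rho')\leq0\ \Longrightarrow\ \mu(-\rho)>0.
\end{equation*}
If \eqref{I-short} failed, these implications would make $\mu(-(\rho+\rho')/2)$ both negative and positive. Next, if $\mu(\rho')>0$, then $\mu(\rho)>0$ for some $\rho<\rho'$, and so $\mu(-\rho')<0$. This and the dual statement give \eqref{E-odd}.

\medskip\noindent\emph{Step 4: three scalars.}
For $a,b\geq0$, the function $c\mapsto\mu(a,b,-c)$ has a zero on $[0,\infty)$. The zero is unique. For $ab=0$, this follows from \eqref{E-two}. For $a,b>0$ and $c<c'$, we have $t(a,b,-c')<(a,b,-c)$ for $t<1$ close to $1$, and \eqref{I-short} applies.

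Denote the zero by $a*b$, so that $\mu(a,b,-c)$ has the sign of $(a*b)-c$. The operation is commutative, nondecreasing, homogeneous and continuous, and $a*0=a$.

To prove associativity, suppose that $(a*b)*c<a*(b*c)$ for some $a,b,c>0$. Choose $s>a*b$, $0<s'<b*c$ and $t$ such that $s*c<t<a*s'$. In view of \eqref{E-odd}, all rows of the array
\begin{equation}
\begin{pmatrix}
\cdot & s & -b & -a\\
-s & \cdot & -c & t\\
b & c & \cdot & -s'\\
a & -t & s' & \cdot
\end{pmatrix}
\label{E-assoc}
\end{equation}
are positive, contrary to Step~1. Swapping $a$ and $c$ excludes the opposite inequality.

We identify the operation as in \cite{Bohnenblust1940}. Let $\gamma_j=1*\cdots*1$ with $j$ terms. This sequence is nondecreasing, and $\gamma_{jl}=\gamma_j\gamma_l$ by homogeneity. Comparing powers of $j$ with powers of $2$ gives $\gamma_j=j^{\kappa}$ with $\kappa\geq0$. If $\kappa=0$, then $a\leq a*b\leq a*a=a$ for $a\geq b$. If $\kappa>0$, the identity $j^\kappa*l^\kappa=(j+l)^\kappa$ extends by homogeneity and continuity. In both cases, $a*b=\|(a,b)\|_q$ with $q=1/\kappa\in(0,\infty]$. We write $\Delta=\Delta_q$, and use \eqref{E-odd} to conclude that, for all real $a,b,c$,
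\begin{equation}
\sgn\mu(a,b,c)=\sgn\Delta(a,b,c).
\label{E-three}
\end{equation}

\medskip\noindent\emph{Step 5: replacing labels by scalars.}
For a label $\bm{u}$, the zeros of $c\mapsto\mu(\bm{u},-c)$ form a nonempty interval $[g(\bm{u}),h(\bm{u})]$. By \eqref{E-two}, it lies between the least and the greatest coordinates of $\bm{u}$. In particular, $g(c)=h(c)=c$ for a scalar $c$. From \eqref{E-odd} and \eqref{I-short}, we obtain
\begin{equation}
g(-\bm{u})=-h(\bm{u}),
\qquad
h(\bm{u})\leq g(\bm{u}+\varepsilon)\quad\text{for }\varepsilon>0.
\label{E-gh}
\end{equation}

Suppose that $\mu(\bm{u},-c)>0$ and $\mu(c,a,b)>0$. For small $\varepsilon>0$, the last three rows of
\begin{equation}
\begin{pmatrix}
\cdot & -\bm{u} & -a & -b\\
\bm{u} & \cdot & -c & 0\\
a & c & \cdot & b-\varepsilon\\
b & 0 & \varepsilon-b & \cdot
\end{pmatrix}
\label{E-subst}
\end{equation}
are positive. Hence $\mu(-\bm{u},-a,-b)<0$ by Step~1.

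For any row $\rho=(\bm{u}_1,\ldots,\bm{u}_{n-1})$, let $g(\rho)$ be the list of the numbers $g(\bm{u}_j)$, and define $h(\rho)$ similarly. We claim that
\begin{equation}
\Delta(g(\rho))>0\ \Longrightarrow\ \mu(\rho)>0,
\qquad
\Delta(g(\rho))<0\ \Longrightarrow\ \mu(\rho)\leq0.
\label{I-g}
\end{equation}

In the first case, choose $c_j<g(\bm{u}_j)$ with $\Delta(c_1,\ldots,c_{n-1})>0$. After reordering, Lemma~\ref{L-path} and \eqref{E-three} provide numbers $t_j$ with $t_0=t_{n-1}=0$ and $\mu(c_j,t_{j-1},-t_j)>0$. Form an array of order $n$ with
\begin{equation}
\bm{r}_{nj}=\bm{u}_j\quad(1\leq j\leq n-1),
\qquad
\bm{r}_{j,j+1}=t_j\quad(1\leq j\leq n-2),
\label{E-fan}
\end{equation}
and zeros on all other pairs. For $j<n$, its row $j$ is $(-\bm{u}_j,-t_{j-1},t_j)$, which is negative by the argument with \eqref{E-subst}. These rows remain negative if all $\bm{u}_j$ are decreased by a small $\varepsilon>0$. Then \eqref{I-sign} gives $\mu(\rho)-\varepsilon\geq0$, which proves the first implication.

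By \eqref{E-odd}, the dual method has the same $q$, $g$ and $h$. The dual implication therefore states that $\Delta(h(\rho))<0$ yields $\mu(\rho)<0$. If $\Delta(g(\rho))<0$, then $\Delta(h(\rho-\varepsilon))<0$ by \eqref{E-gh}. Thus $\mu(\rho)<\varepsilon$ for all $\varepsilon>0$, and \eqref{I-g} is proved.

\medskip\noindent\emph{Step 6: weights of criteria.}
Let $\bm{u},\bm{u}'\geq0$ have disjoint supports. Exchanging coordinates with a zero label, as Lemma~\ref{L-cut} allows, gives $\mu(\bm{u}+\bm{u}',-c)=\mu(\bm{u},\bm{u}',-c)$. By \eqref{I-g}, this is positive for $c<g(\bm{u})*g(\bm{u}')$ and not positive for $c>g(\bm{u})*g(\bm{u}')$. Hence $g(\bm{u}+\bm{u}')=g(\bm{u})*g(\bm{u}')$.

Put $v_k=g(\bm{e}_k)$, which is positive by \eqref{I-resp}. Since $g$ is positively homogeneous, induction on the support yields
\begin{equation*}
g(\bm{u})=\|\bm{v}\bm{u}\|_q\quad\text{for }\bm{u}\geq0,
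\qquad
\|\bm{v}\|_q=g(1)=1.
\end{equation*}
This expression is continuous, and so \eqref{E-gh} gives $h(\bm{u})=g(\bm{u})=-g(-\bm{u})$ for $\bm{u}\geq0$.

For an arbitrary label $\bm{u}$, put $a=\|\bm{v}\bm{u}^{+}\|_q$ and $b=\|\bm{v}\bm{u}^{-}\|_q$. By \eqref{I-g}, the value $\mu(\bm{u},-c)=\mu(\bm{u}^{+},-\bm{u}^{-},-c)$ is positive whenever $\Delta(a,-b,-c)>0$. For $q<\infty$, it follows that $g(\bm{u})^{\langle q\rangle}\geq a^q-b^q$. For $q=\infty$, it follows that $g(\bm{u})\geq-b$ always, and $g(\bm{u})\geq a$ if $a>b$. In either case, $\Delta(\bm{v}\bm{u}_1,\ldots,\bm{v}\bm{u}_{n-1})>0$ implies $\Delta(g(\rho))>0$. We arrive at
\begin{equation}
\Delta(\bm{v}\bm{u}_1,\ldots,\bm{v}\bm{u}_{n-1})>0
\quad\Longrightarrow\quad
\mu(\bm{u}_1,\ldots,\bm{u}_{n-1})>0.
\label{I-rows}
\end{equation}

\medskip\noindent\emph{Step 7: arbitrary cuts and constraints.}
Suppose that $\Delta(\bm{v}R[S])>0$. For $i\in S$, let $\rho_i$ list the numbers $v_kr_{ij}^{(k)}$ with $j\in\bar{S}$. Apply Lemma~\ref{L-path}, and number the elements of $S$ as $1,\ldots,s$ in the order it provides. Set $\bm{r}_{i+1,i}=t_i$ for $i<s$, and put zeros on the other pairs inside $S$. This does not change $\theta_S(R)$.

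Since $\|\bm{v}\|_q=1$, a scalar label $t$ contributes to the left-hand side of \eqref{I-rows} as the single number $t$. All rows of the elements of $S$ are therefore positive. We apply \eqref{I-sign} to the partition formed by $\bar{S}$ and the singletons of $S$, and obtain $\theta_S(R)=-\theta_{\bar{S}}(R)\geq0$. The assumption survives a small decrease of all labels in $R[S]$, and so $\theta_S(R)>0$.

Now let $\bm{y}=f(R,P)$ for any problem. By Lemma~\ref{L-cut}, every cut $S$ free at $\bm{y}$ has $\theta_S(R^{\bm{y}})\leq0$, and hence $\Delta(\bm{v}R^{\bm{y}}[S])\leq0$. If $q=\infty$, Lemma~\ref{L-opt} shows that $\bm{y}$ is the $\log$-$\ell_\infty$ solution with $\bm{w}=\bm{v}$. If $q<\infty$, it shows that $\bm{y}$ is the $\log$-$\ell_p$ solution with $p=q+1$ and $w_k^p=v_k^q$.

To verify uniqueness, note that the method with parameters $p$ and $\bm{w}$ balances the row $(1,1,-c)$ exactly at $c=2^{1/(p-1)}$. It balances $(\bm{e}_k,-c)$ exactly at $c^{p-1}=w_k^p/\sum_lw_l^p$ for $p<\infty$, and at $c=w_k/\max_lw_l$ for $p=\infty$.
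\end{proof}

\subsection{Strictly Monotone Methods}

The same arrays give a classification that makes no assumption on the scale.

\begin{theorem}
\label{T-strict}
Let $n\geq4$ and $m\geq1$. A method is coherent and strictly monotone if and only if it is additive.
\end{theorem}

\begin{proof}
Sufficiency is part of Lemma~\ref{L-suff}. Let $f$ be coherent and strictly monotone. Each $\theta_S$ strictly increases in every coordinate of $R[S]$. By the last statement of Lemma~\ref{L-cut}, if the cut functions vanish on all blocks of a partition but one, then they vanish on that block too. We extend small arrays by zeros, which adds only balanced rows.

\medskip\noindent\emph{Step 1: scalars.}
In the array with $\bm{r}_{12}=\bm{r}_{23}=\bm{r}_{31}=\bm{u}$, the first three rows have the value $\mu(\bm{u},-\bm{u})$, which must vanish by Lemma~\ref{L-cut}. The array from Step~3 of the previous proof, taken with $\rho'=\rho$, then shows that the negative of a balanced short row is balanced.

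For $a,b>0$, put $a*b=c$ if $\mu(a,b,-c)=0$. This defines a commutative partial operation, and we check the conditions of Lemma~\ref{L-Holder}. The first follows from monotonicity, continuity and $\mu(a,b,-a)>0$. If $s=a*b$ and $t=s*c$ are defined, then so is $s'=b*c$. The first three rows of \eqref{E-assoc} are then balanced, hence so is the fourth, and $a*s'=t$. For $a<c$, the inequalities $\mu(a,0,-c)<0<\mu(a,c,-c)$ give the third condition. Finally, a finite limit $l$ of the sequence $a,a*a,\ldots$ would satisfy $\mu(l,a,-l)=0$, which is impossible.

Let $\psi$ be the function given by Lemma~\ref{L-Holder}. Every $c>0$ can be written as $a*b$, and one of $\psi(a),\psi(b)$ is then at most $\psi(c)/2$. Hence $\psi(0+)=0$. In the equation $a*b=c$, we have $b\to0$ as $a\uparrow c$ or $c\downarrow a$, and so $\psi$ is continuous. Its odd extension maps $\mathbb{R}$ homeomorphically onto an interval $(-L,L)$ with $0<L\leq\infty$.

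If $a,b>0$ and $\psi(a)+\psi(b)=\psi(c)$, then the solution $b'$ of $a*b'=c$ equals $b$. Allowing for order, sign and zero entries, we see that a row of three scalars is balanced whenever their values of $\psi$ sum to zero.

\medskip\noindent\emph{Step 2: rows.}
Let $g(\bm{u})$ be the unique zero of $c\mapsto\mu(\bm{u},-c)$, which lies between the least and the greatest coordinates of $\bm{u}$. The function $\Psi=\psi\circ g$ is odd, continuous and strictly increasing, takes values in $(-L,L)$, and agrees with $\psi$ on scalars. The array \eqref{E-subst} with $c=g(\bm{u})$ and $\varepsilon=0$ shows that a short row is balanced whenever its values of $\Psi$ sum to zero.

Suppose that $\Psi(\bm{u}_1)+\cdots+\Psi(\bm{u}_{n-1})=0$. Order the terms so that each nonzero partial sum is followed by a term of the opposite sign. All partial sums then lie in $(-L,L)$, and we denote them $\psi(t_j)$. The first $n-1$ rows of \eqref{E-fan} are balanced, and hence so is the last. For an arbitrary row, we shift all labels by a common scalar to make the sum vanish, and find that
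\begin{equation}
\sgn\mu(\bm{u}_1,\ldots,\bm{u}_{n-1})=\sgn\sum_{j}\Psi(\bm{u}_j).
\label{E-Psi}
\end{equation}

By the exchange of coordinates, the row $(\bm{u}-u_k\bm{e}_k,u_k\bm{e}_k,-g(\bm{u}))$ is balanced. Repeated use of \eqref{E-Psi} gives $\Psi(\bm{u})=\sum_k\psi_k(u_k)$, where the functions $\psi_k(t)=\Psi(t\bm{e}_k)$ are odd, continuous and strictly increasing.

\medskip\noindent\emph{Step 3: cuts.}
Let $F$ be the sum of $\Psi$ over $R[S]$. We show that $\theta_S(R)=0$ implies $F=0$. We may assume that $s=|S|\leq n-s$. Some care is needed because $L$ can be finite.

For $j\in\bar{S}$, put $G_j=\sum_{i\in S}\Psi(\bm{r}_{ij})$ and $T=\bar{S}\setminus\{j\}\ne\emptyset$. Suppose that $|G_j|<|T|L$. Set $\bm{r}_{jl}=\psi^{-1}(G_j/|T|)$ for all $l\in T$. Then $\theta_S=\theta_{\{j\}}=0$, and hence $\theta_T=0$. Now replace every $\bm{r}_{ij}$, $i\in S$, by $\psi^{-1}(G_j/s)$. This preserves $F$ and the equalities $\theta_{\{j\}}=\theta_T=0$, and so also $\theta_S=0$. We treat all such $j$ in turn.

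For any remaining $j$, we have $(n-s-1)L\leq|G_j|<sL$. This requires that $n-s=s$ and that all $\Psi(\bm{r}_{ij})$, $i\in S$, have the same sign. Consequently, the sums $F_i=\sum_{j\in\bar{S}}\Psi(\bm{r}_{ij})$ now satisfy $|F_i-F_{l}|<sL$ for all $i,l\in S$. Set $\bm{r}_{il}=\psi^{-1}((F_l-F_i)/s)$ inside $S$. The sum of $\Psi$ over the row of each $i\in S$ becomes $F/s$. By \eqref{E-Psi}, all these rows have the sign of $F$, while $\theta_{\bar{S}}=0$. Lemma~\ref{L-cut} yields $F=0$.

A common shift of the labels in $R[S]$ shows that $\theta_S(R)$ always has the sign of $F$. By Lemmas~\ref{L-cut} and~\ref{L-opt}, $f$ is the additive method with $\varphi_k(t)=\int_0^t\psi_k(z)\,dz$.
\end{proof}

\begin{example}
\label{X-other}
The following methods show the role of three of the assumptions.

Minimizing $\sum_k\sum_{i,j}a_{ij}^{(k)}x_j/x_i$ is the additive method with $\varphi_k=\cosh$. It is coherent and responsive. It is not power invariant, since it balances $(a,a,-c)$ when $2\sinh a=\sinh c$.

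Minimizing the sum of the absolute logarithmic errors, with ties broken by least squares, is power invariant and coherent. Condition (A4) follows as in Lemma~\ref{L-suff}, with the loss $|t|+\delta t^2$ for small $\delta>0$. This method is not responsive.

For $m=2$, one can take the entry-wise geometric mean of the two matrices, and then apply the $\log$-$\ell_4$ method. This meets all conditions of Theorem~\ref{T-main} except (A5).
\end{example}

\section{Application to Constrained Bi-Criteria Decision Problem}
\label{S-appl}

Let $m=2$, and denote the two matrices by $\bm{A}$ and $\bm{B}$. The problem solved in \cite{Krivulin2021} is to
\begin{equation}
\text{minimize}\quad
\left(\max_{i,j}\frac{a_{ij}x_j}{x_i},\ \max_{i,j}\frac{b_{ij}x_j}{x_i}\right)
\quad\text{subject to \eqref{I-C}}.
\label{P-bi}
\end{equation}
Its solution consists of a Pareto frontier and a tropical cone of vectors for each point of the frontier. Theorem~\ref{T-main} describes how one vector can be chosen. Recall that a feasible vector is weakly Pareto-optimal if no feasible vector is strictly better in both objectives.

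\begin{corollary}
\label{C-bi}
For problem \eqref{P-bi}, the following statements hold.
\begin{enumerate}
\item
A coherent, power invariant and responsive method always returns a weakly Pareto-optimal solution if and only if it is a weighted $\log$-$\ell_\infty$ method.
\item
Every point $(\alpha,\beta)$ of the Pareto frontier with $\alpha,\beta>1$ is attained by the $\log$-$\ell_\infty$ method with the weights $1/\log\alpha$ and $1/\log\beta$.
\item
No method that satisfies (A3) always returns a Pareto-optimal solution.
\end{enumerate}
\end{corollary}

\begin{proof}
A $\log$-$\ell_\infty$ solution minimizes the weighted maximum of the logarithms of the two objectives, and so is weakly Pareto-optimal. With the weights of the second statement, this maximum is at most $1$. The objectives are then at most $\alpha$ and $\beta$, and hence equal to them.

Now impose $x_2=\cdots=x_n$. Take $\bm{A}=\bm{B}$ with $a_{12}=2$ and ties on all other pairs. For $p<\infty$, the solution has $x_1/x_2=2^t$ with $t=1/(1+(n-2)^{1/(p-1)})<1/2$. Both objectives are smaller at $t=1/2$. Together with Theorem~\ref{T-main}, this proves the first statement.

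Under the same constraints, let $a_{1j}=2$ and $b_{1j}=1/2$ for all $j\geq2$, with ties on the other pairs except $(2,3)$. If $(a_{23},b_{23})=(4,1)$, the only Pareto-optimal ratio is $x_1/x_2=1/2$. If $(a_{23},b_{23})=(1,4)$, it is $x_1/x_2=2$. Condition (A3) requires the same solution in both cases.
\end{proof}

For instance, in Example~2 of \cite{Krivulin2021} the frontier is the point $(3,2)$, and the solution is $(1,1/4,1/2,1/4)^T$. By the corollary, this is the result of the $\log$-$\ell_\infty$ method with the weights $1/\log3$ and $1/\log2$.

\begin{example}
The principal eigenvector method is absent from both theorems, and (A2) and (A3) alone are responsible. Let $n=4$, and let all criteria give the matrix
\begin{equation*}
\begin{pmatrix}
1 & t & 1/t & 1\\
1/t & 1 & t & 1\\
t & 1/t & 1 & 1\\
1 & 1 & 1 & 1
\end{pmatrix},
\qquad t>0.
\end{equation*}
By cyclic symmetry, its principal eigenvector is $(1,1,1,z)^T$. We have $z=1$ exactly when the row sums are equal, that is, for $t=1$. Suppose that a method with (A2) and (A3) returns this vector when there are no constraints. By (A2), it returns the same vector under the constraints $x_1=x_2=x_3$. By (A3), the result cannot then depend on $t$, which is a contradiction.
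\end{example}

\section{Conclusions}
\label{S-concl}

We have classified the coherent methods of rating alternatives under constraints in two cases. The strictly monotone methods minimize a sum of convex losses. The power invariant and responsive methods form the family of weighted $\log$-$\ell_p$ approximations, which contains both the WGM method and a $\log$-Chebyshev method. A decision-maker who accepts the latter conditions has only to choose an exponent and the weights of the criteria. For $p=\infty$, the conditions also settle the choice among multiple optimal vectors in favor of the lexicographic one.

The theorems do not cover all coherent methods. In particular, they leave out the refinements of the rectilinear approximation, one of which appears in Example~\ref{X-other}. We do not know whether, for one criterion, every coherent and power invariant method that is not responsive must minimize the sum of the absolute logarithmic errors.

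\end{document}
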